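\documentclass[aps,pra,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\dm}[1]{|#1\rangle\langle#1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Tight bounds for quantum agents in homogeneously drifting environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we determine how much of the quantum speed-up in exploration survives when the rewarded behavior drifts at random. One of $N$ action sequences is rewarded, the agent has oracular access to the reward, and after every $k$ games the winning sequence takes a step of a known Markov chain. We treat all chains which are normal and have a transitive symmetry group, including every random walk on a finite abelian group. For these we find the optimal probability of locating the winner, up to universal constants, for every $k$ and every duration. For fixed $k\ge2$ and symmetric chains the speed-up is governed by recurrence. Locating a winner which diffuses on a $d$-dimensional torus takes $\Theta(N^{2/3})$ games for $d=1$, $\Theta(N/\log N)$ for $d=2$, and the classical $\Theta(N)$ for $d\ge3$. For $k=1$ it takes $\Theta(N)$ games in every dimension. We also consider changes which redraw one randomly chosen action of the winner. For a fixed action set and a sufficiently large constant $k$, the cost is $\Theta(\sqrt N)$ if the position is announced $k$ games ahead, and $\Theta(N)$ if it is announced just after the change.
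\end{abstract}

\maketitle

\section{Introduction}

An agent which learns from rewards must first find one, and the behavior which earns a reward may change while the agent is looking for it. For a classical agent which searches blindly this matters little, since one guess is as good as another. A quantum agent has more to lose. Its advantage is built up coherently over many interactions, and the environment may move on before the process is complete.

Dunjko, Taylor and Briegel \cite{DTB15,DTB16} developed a framework in which agent and environment interact quantum-mechanically. If the same game is played repeatedly, one of $N$ action sequences wins, and the environment is accessible as an oracle, their agent uses Grover's search \cite{Grover} to find the winner in $O(\sqrt N)$ games instead of $\Theta(N)$. The framework has since led to larger separations for structured tasks \cite{DLWT}, and to an experiment \cite{Saggio}. In Section VI of \cite{DTB15} the authors consider environments which are slightly altered at each reset. They anticipate that the use of such ``slowly evolving oracles'' will depend on the rate of change, and leave the question open.

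The closest subsequent work is that of Hamann, Dunjko and W\"olk \cite{HDW}. They proved that Grover iterations remain optimal when the winning set only grows, and discussed other changes without proofs of optimality. A quantum-walk search for the time-labeled positions of a moving particle was studied numerically in \cite{SS}, and quantum bandits with drifting mean rewards in \cite{bandits}. Related lower bounds concern a target which stays in place. Its search takes $\Theta(N)$ queries if the oracle is faulty or noisy at a constant rate \cite{RS,Rosmanis}, and $\Theta(N/k)$ queries if the computer is measured completely after every $k\le\sqrt N$ queries \cite{SZ,AGK}. To our knowledge, no tight bounds were known for a single winner performing a random walk.

Here we let the winner take one step of a known Markov chain after every $k$ games. The obvious strategy restarts Grover's search after each step, and needs about $N/k$ games. We determine, up to universal constants, how much can be gained by keeping coherence across the steps. The result covers all \emph{homogeneous} chains, by which we mean those that are normal and have a transitive symmetry group. For $k\ge2$, the gain is the truncated Green function of the chain, averaged over the top $1/k^2$ fraction of its singular values.

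It follows that the rate of change does not determine the speed-up. Let the winner perform a lazy random walk, with one step after every second game. On a ring it can be located in $\Theta(N^{2/3})$ games, on a two-dimensional torus in $\Theta(N/\log N)$, and in three or more dimensions there is no asymptotic speed-up. This is P\'olya's distinction between recurrent and transient walks. In a maze whose last moves change more often than its first moves, every exponent strictly between $1/2$ and $1$ occurs at the same constant rate of change.

The timing of the changes matters as well. If the lazy walk takes a step after \emph{every} game, the speed-up disappears even on the ring. On the other hand, suppose each change affects one action of the winning sequence, and the agent is told in advance which one. Then the full quadratic speed-up survives, provided $k$ is at least eight times the square root of the number of actions. The same information given just after the change leaves the agent with the restarting strategy, up to a constant factor, for all $k\le N^{1/2-\Omega(1)}$.

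Our lower bounds use the hybrid argument of \cite{BBBV}, and the idea of Regev and Schiff \cite{RS} of following the state vector averaged over the randomness of the oracle. We average conditionally on the current winner, which turns the loss of coherence into a Dirichlet form of the chain. Our agents use amplitude amplification \cite{BHMT} in its block-encoded form \cite{GSLW}, and a weak measurement in the manner of damped quantum search \cite{Mizel}. Green functions also appear in spatial search \cite{CG,Li}, where the target is fixed and the searcher moves locally. There recurrence is an obstacle, whereas here it is the source of the speed-up.

The paper is organized as follows. Section \ref{model} defines drifting environments, and Section \ref{example} explains the mechanism on an example. Sections \ref{agent} and \ref{limits} give the agent and the matching lower bound, which together form our main result. Section \ref{timing} varies the assumptions on timing, and Section \ref{application} evaluates the bounds for lattices and mazes. We conclude in Section \ref{discussion}. Three lemmas are proved in the Appendix.

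\section{Drifting environments}
\label{model}

\subsection{Agent-environment interaction}

We start from the single-win, fixed-time games of \cite{DTB15}. A game consists of $M$ actions from a set $\mathcal A$ of size $n$. Exactly one sequence $w\in X=\mathcal A^M$, the \emph{winner}, is rewarded, and only the reward carries information about $w$. We write $N=|X|\ge2$. Except in the examples, $X$ may be any finite set.

In one game the agent may apply the oracle
\begin{equation}
O_w=I-2\Pi_w,\qquad \Pi_w=\dm{w}\otimes\dm{1},
\end{equation}
to a register $\mathbb C^X\otimes\mathbb C^2$. Up to Hadamard gates on the qubit, this is the bit-flip oracle of \cite{DTB15}, and it includes a classically played game as a special case. The agent has arbitrary quantum memory, and its internal operations are free.

\begin{definition}
Let $P$ be a column-stochastic matrix on $X$ and let $k\ge1$. In the \emph{drifting environment} $(P,k)$, time is divided into \emph{periods} of $k$ games. The winner in period $j$ is $w_j$, where $w_1,w_2,\dots$ is a Markov chain, independent of the agent, with $w_1$ uniform and $\Pr[w_{j+1}=y\mid w_j=x]=P_{yx}$. The agent knows $P$ and the division into periods.

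The chain is \emph{homogeneous} if $PP^T=P^TP$, and $P$ commutes with a transitive group of permutations of $X$.
\end{definition}

Every random walk on a finite abelian group is homogeneous, whatever its step distribution. So is the simple or lazy random walk on any vertex-transitive graph. We assume homogeneity throughout.

We call a matrix \emph{invariant} if it commutes with the group, and write $\tau(C)=\mathrm{tr}(C)/N$. Every diagonal entry of an invariant matrix $C$ equals $\tau(C)$. By transitivity $P$ is doubly stochastic. Hence every $w_j$ is uniform, and both $P$ and $P^T$ fix $\ket u=N^{-1/2}\sum_x\ket x$.

\begin{definition}
An agent \emph{locates the winner} if it stops at the end of some period $j$ and outputs $w_j$. We denote by $p(k,m)$ the largest probability with which a quantum agent can do so within $m$ periods. The \emph{cost} $T(k)$ is the least value of $km$ for which $p(k,m)\ge2/3$.
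\end{definition}

An agent which wins a classically tested game has located the winner. Lower bounds on the cost therefore also bound the time of the first recorded reward, which is the starting point for learning in \cite{DTB15}.

A classical agent succeeds with probability at most $(km+1)/N$. Indeed, fix the guesses and the output it would produce if it were never rewarded. Each of them is correct with probability $1/N$.

We will use two standard facts on Grover's search \cite{Grover,BHMT}. After $\ell$ iterations, a fixed winner is found with probability $\sin^2((2\ell+1)\arcsin N^{-1/2})$. A unique winner among $n$ candidates can be found with certainty in $\lceil\pi\sqrt n/4\rceil$ games. By the first fact, a fresh search in each period, with the last game used as a check, succeeds with probability $\Theta(\min\{1,k^2m/N\})$.

\subsection{The spectral gain}

Let $1=\sigma_1\ge\dots\ge\sigma_N\ge0$ be the eigenvalues of $|P|=(P^TP)^{1/2}$, and put $\sigma(y)=\sigma_{\lceil Ny\rceil}$ for $0<y\le1$.

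\begin{definition}
With $g_m(\sigma)=1+\sigma+\dots+\sigma^{m-1}$, we define
\begin{equation}
\Gamma(k,m)=k^2\int_0^{1/k^2}g_m(\sigma(y))\,dy,\qquad
\Phi(k,m)=\frac{k^2m}{N}\,\Gamma(k,m).
\label{Gamma}
\end{equation}
We call $\Gamma$ the \emph{spectral gain}.
\end{definition}

We have $1\le\Gamma(k,m)\le m$ and $\Gamma(k,m)\le\Gamma(k,m+1)\le2\Gamma(k,m)$. When $m$ is fixed we write $g$ for the invariant matrix $g_m(|P|)$. For a lazy symmetric walk $|P|=P$, and $\tau(g)$ is the expected number of visits to the starting point in $m$ periods.

\section{Faster learning under drift: an example on a ring}
\label{example}

This section is only motivation, and the proofs do not rely on it. Let the winner perform a lazy random walk on a ring of $N$ sites, and let $k=2$.

In the first game of a period the agent reflects its state about $\ket{w_j}$. In the second it reflects, approximately, about the part of $\ket{w_j}$ which is orthogonal to $\ket u$. The product rotates $\ket u$ toward $\ket{w_j}$ by an angle of about $2/\sqrt N$. Unlike a Grover iteration, it acts as the identity outside the plane of the rotation. Amplitude deposited on an earlier winner therefore waits there, with its sign intact, until the winner returns. To first order, the state after $m$ periods is
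\begin{equation}
\ket u+\frac{2}{\sqrt N}\sum_{j\le m}\ket{w_j}.
\end{equation}

The walk visits about $\sqrt m$ sites, about $\sqrt m$ times each. The second term thus has squared norm of order $m^{3/2}/N$, which becomes constant at $m\approx N^{2/3}$. A transient walk would give only $m/N$, the classical value.

Three additions turn this into an optimal agent. A weak measurement detects when the winner is at a site of large amplitude. A unitary applied between periods compensates for any systematic motion. Finally, for larger $k$ the extra games let the agent replace $\ket{w_j}$ by a wave packet made of the slow modes of the chain. Such a packet overlaps more with $\ket u$, and is disturbed less by a step.

\section{The quantum-enhanced agent}
\label{agent}

The agent is built from the following form of amplitude amplification.

\begin{lemma}
\label{filter}
Let $A$ be invariant, with $0\le A\le I$ and $\tau(A^2)=\sin^2\varphi$, where $0<\varphi\le\pi/2$. Define the unit vectors $\ket{a_x}=A\ket x/\sin\varphi$. Then $q$ games with the same winner $w$ implement a measurement on $\mathbb C^X$ with two outcomes. The outcome \emph{continue} has the Kraus operator
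\begin{equation}
I-(1-\cos2q\varphi)\dm{a_w}.
\end{equation}
On input $\ket v$, the outcome \emph{stop} has probability $\sin^2(2q\varphi)\,|\langle a_w|v\rangle|^2$. It comes with a guess, which equals $w$ with conditional probability
\begin{equation}
\cos^2\varphi+\frac{\tau\big(A\sqrt{I-A^2}\big)^2}{\cos^2\varphi}.
\label{guess}
\end{equation}
If $2q\varphi=\pi$, the operation never stops, and is the exact reflection $I-2\dm{a_w}$.
\end{lemma}

Fix $k\ge2$ and $m$, and assume for now that $\Phi(k,m)\le1/32$. Set
\begin{equation}
q=\lfloor k/2\rfloor,\qquad \rho=\sin^2\frac{\pi}{2q},\qquad \rho'=\rho-\frac1N,\qquad \theta=\arcsin\frac1{\sqrt{\rho N}}.
\end{equation}

We select the slow modes by a matrix $W$ with $W\ket u=0$. Go through the eigenspaces of $|P|$ within $\ket u^\perp$, in order of decreasing eigenvalue. Let $W$ equal $1$ on the first few, a suitable constant in $[0,1]$ on the next, and $0$ on the rest, so that $\tau(W)=\rho'$. This matrix is invariant, and by normality it commutes with $P$. The wave packets are the unit vectors
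\begin{equation}
\ket{s_x}=S\ket x,\qquad S=(W/\rho')^{1/2},
\end{equation}
which are orthogonal to $\ket u$. The strength of the weak measurement is fixed by
\begin{equation}
G=\tau(S^2g),\qquad \gamma=\frac1{16G},\qquad 2q\varphi'=\pi-\arcsin\sqrt\gamma .
\end{equation}
Finally, let $U$ be the unitary obtained from $P$ by replacing each nonzero eigenvalue $z$ by $z/|z|$, and each zero eigenvalue by $1$. Then $UP^T=|P|$ and $U\ket u=\ket u$.

The agent starts in the state $\ket u$, and does the following in each of $m$ periods.
\begin{enumerate}
\item It applies Lemma \ref{filter} with $q$ games and $A=\dm u+W^{1/2}$. Since $\tau(A^2)=\rho$, this is the exact reflection about $\sin\theta\ket u+\cos\theta\ket{s_{w_j}}$.
\item It applies Lemma \ref{filter} with $q$ games and $A=\sin\varphi'\,S$. If the outcome is \emph{stop}, it outputs the guess. Otherwise the component along $\ket{s_{w_j}}$ is multiplied by $-\sqrt{1-\gamma}$.
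\item It applies $U$.
\end{enumerate}

Steps 1 and 2 deposit amplitude of order $\theta$ on the current wave packet. The number $G$ counts how many deposits, in effect, still overlap with that packet, so its amplitude grows to about $\theta G$. The damping $\gamma$ is weak enough not to prevent this growth. Each period then stops with probability of order $\gamma\theta^2G^2$, which is of order $\theta^2G$. The next lemma makes this precise.

\begin{lemma}
\label{analysis}
Let $k\ge2$ and $\Phi(k,m)\le1/32$. Then the agent is well defined, and stops within $m$ periods with probability at least $10^{-6}\,\Phi(k,m)$. Given that it stops, its output is correct with probability at least $1/2$, and for $k=2$ also at least $1-64/\sqrt N$. These statements hold conditionally on any value of $w_1$.
\end{lemma}

\section{The limits of quantum enhancement}
\label{limits}

We now consider an arbitrary agent. By deferring measurements we may assume that it acts unitarily on a space $\mathcal H$, and outputs a pair $(j,x)$ after period $m$. We count the output as correct if $x=w_j$. This only helps the agent, which may now name a past winner.

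Let $V_{j,x}$ be the unitary realized in period $j$ when the winner is $x$. Let $V_{j,\varnothing}$ be the unitary realized when every oracle is replaced by the identity. Write $\psi_j$ for the state after period $j$, a random vector determined by $w_1,\dots,w_j$. Write $\psi_j^\varnothing$ for the corresponding state of the run without rewards. We put
\begin{equation}
\delta_j=\psi_j-\psi_j^\varnothing,\qquad D_j=\E\|\delta_j\|^2 .
\end{equation}
The output of the run without rewards is independent of the winners, so it is correct with probability at most $1/N$. Projecting $\psi_m=\psi_m^\varnothing+\delta_m$ onto the correct outputs gives
\begin{equation}
\Pr[\text{success}]\le2/N+2D_m.
\label{success}
\end{equation}

We describe the average deviation, and the part of it created in period $j$, by operators from $\mathbb C^X$ to $\mathcal H$:
\begin{equation}
F_j\ket x=\E[\delta_j\mid w_j=x],\qquad Z_j\ket x=(V_{j,x}-V_{j,\varnothing})\psi_{j-1}^\varnothing ,
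\end{equation}
with $F_0=0$. For such an operator $F$ and a matrix $C\ge0$, let $\cN_C(F)=\tau(CF^\dagger F)$. The square root of $\cN_C$ is a seminorm, which is unchanged when a unitary is applied to $\mathcal H$. With $Q=P^TP$ we abbreviate
\begin{equation}
\cN(F)=\cN_I(F),\qquad \cE(F)=\cN_{I-Q}(F)=\cN(F)-\cN(FP^T).
\end{equation}
The Dirichlet form $\cE$ will measure the coherence destroyed by one step. The next lemma limits how much deviation $k$ games can place in the slow modes, where it is best protected.

\begin{lemma}
\label{period}
For every $j$ we have $\cN(Z_j)\le4k^2/N$ and $\cN_g(Z_j)\le4k^2\,\Gamma(k,m)/N$.
\end{lemma}

\begin{lemma}
\label{lower}
For all $k,m\ge1$ we have $p(k,m)\le66\,\Phi(k,m)$.
\end{lemma}

\begin{proof}
By definition,
\begin{equation}
\delta_j-Z_j\ket{w_j}=V_{j,w_j}\delta_{j-1}.
\label{step}
\end{equation}
Taking squared norms, and then expectations, gives
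\begin{equation}
D_j-D_{j-1}=2\,\mathrm{Re}\,\tau(F_j^\dagger Z_j)-\cN(Z_j).
\label{increment}
\end{equation}

Now take the conditional expectation first. The winners are uniform and form a Markov chain, so $\E[\delta_{j-1}\mid w_j=x]=F_{j-1}P^T\ket x$. Thus Eq.~(\ref{step}) gives $(F_j-Z_j)\ket x=V_{j,x}F_{j-1}P^T\ket x$, and therefore
\[
\cN(F_j-Z_j)=\cN(F_{j-1})-\cE(F_{j-1}).
\]
Expanding the left side shows that $\cN(F_j)-\cN(F_{j-1})+\cE(F_{j-1})$ also equals the right side of Eq.~(\ref{increment}). Summing over the periods, we obtain the exact balance
\begin{equation}
D_j=\cN(F_j)+\sum_{l<j}\cE(F_l).
\label{balance}
\end{equation}
Since $\cE\le\cN$, both $\cN(F_j)$ and $\sum_{l\le j}\cE(F_l)$ are at most $D_j$.

For $0\le\sigma\le1$ we have $g_m(\sigma)/m\ge\sigma^m$ and $g_m(\sigma)(1-\sigma^2)\ge1-\sigma^m$. Adding these gives $g^{-1}\le I/m+I-Q$. Let $D_*=D_{j_*}$ be the largest of $D_0,\dots,D_m$. Then
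\[
\sum_{j\le j_*}\cN_{g^{-1}}(F_j)\le\sum_{j\le j_*}\Big(\frac{\cN(F_j)}m+\cE(F_j)\Big)\le2D_* .
\]
By Eq.~(\ref{increment}), the Cauchy--Schwarz inequality and Lemma \ref{period},
\[
D_*\le2\sum_{j\le j_*}\sqrt{\cN_{g^{-1}}(F_j)\,\cN_g(Z_j)}\le2\sqrt{2D_*}\sqrt{4\Phi}.
\]
Hence $D_*\le32\Phi$. The claim follows from Eq.~(\ref{success}) and $\Phi\ge1/N$.
\end{proof}

The two bounds together give our main result.

\begin{theorem}
\label{main}
For every homogeneous chain, every $k\ge2$ and every $m\ge1$,
\begin{equation}
p(k,m)=\Theta\Big(\min\Big\{1,\ \frac{k^2m}{N}\,\Gamma(k,m)\Big\}\Big).
\end{equation}
Moreover, $T(k)=\Theta(km_*)$, where $m_*$ is the least $m$ with $\Phi(k,m)\ge1$. The implied constants are universal.
\end{theorem}

\begin{proof}
Lemma \ref{lower} bounds $p$ from above, and Lemma \ref{analysis} bounds it from below when $\Phi(k,m)\le1/32$. Suppose $\Phi(k,m)>1/32$. If already $\Phi(k,1)=k^2/N>1/32$, Grover's search succeeds in the first period with constant probability. Otherwise take the largest $m'<m$ with $\Phi(k,m')\le1/32$. Since $\Phi(k,m'+1)\le4\Phi(k,m')$, we have $\Phi(k,m')>1/128$, and Lemma \ref{analysis} gives a constant success probability.

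For $m<m_*$, monotonicity of $\Gamma$ gives $\Phi(k,m)<m/(m_*-1)$. Lemma \ref{lower} then yields $T(k)=\Omega(km_*)$.

It remains to raise the constant success probability to $2/3$. For $k\ge3$, run the strategy with $k-1$ games per period, and use the last game to check the guess. By Eq.~(\ref{Gamma}), $\Phi(k-1,m_*)\ge(2/3)^4\Phi(k,m_*)$. Each run of $m_*$ periods therefore succeeds with constant probability, whatever the winner at its start, and $O(1)$ runs suffice. For $k=2$ and large $N$, repeat the run until it stops. By Lemma \ref{analysis} the output is then wrong with probability at most $64/\sqrt N$. For bounded $N$, classical random guessing suffices.
\end{proof}

For $k\ge3$ this agent is compatible with a sporadic classical tester \cite{DTB15} which records the last game of every period. When the agent has no guess to check, it plays a fixed sequence in that game, and its quantum memory is untouched.

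\section{Changing the assumptions on timing}
\label{timing}

\subsection{One game per change}

The agent of Section \ref{agent} needs two games with the same winner, because the second undoes the sign flip caused by the first. This requirement cannot be removed. Let
\[
\chi=1-\sum_yP_{yx}^2=\tau(I-Q)
\]
be the probability that two independent steps from the same point end at different points. For $k=1$ no other property of the chain matters.

\begin{theorem}
\label{single}
For every homogeneous chain and every $m\ge1$, with universal constants and with $1/0=\infty$,
\begin{equation}
p(1,m)=\Theta\Big(\min\Big\{1,\ \frac{m^2}N,\ \frac m{\chi N}\Big\}\Big),\qquad T(1)=\Theta(\sqrt N+\chi N).
\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{lower} gives $p(1,m)\le66m^2/N$. For the other bound let $\chi>0$. We may write $V_{j,x}=O_xU_j$, moving any operation after the game into the next period or the final measurement. Put
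\[
Y_j=F_j-U_jF_{j-1}P^T,\qquad\text{so that}\qquad Y_j\ket x=-2\Pi_x\big(\psi_j^\varnothing+U_jF_{j-1}P^T\ket x\big).
\]
The vectors $Y_j\ket x$ are mutually orthogonal, so $\cE(Y_j)=\chi\,\cN(Y_j)$. Normality gives $\cE(FP^T)=\cN_{Q(I-Q)}(F)\le\cE(F)$. Therefore
\[
\sqrt{\chi\,\cN(Y_j)}\le\sqrt{\cE(F_j)}+\sqrt{\cE(F_{j-1})}.
\]
Since $\psi_j$ and $\psi_j^\varnothing$ are unit vectors, $D_j=-2\,\mathrm{Re}\,\E\langle\psi_j^\varnothing|\delta_j\rangle$. It follows that
\[
D_j-D_{j-1}=-\frac2N\,\mathrm{Re}\sum_x\langle\psi_j^\varnothing|\Pi_xY_j\ket x\le2\sqrt{\cN(Y_j)/N}.
\]
Summing, and using Eq.~(\ref{balance}) with the Cauchy--Schwarz inequality, we get $D_m\le4\sqrt{mD_m/(\chi N)}$. Thus $D_m\le16m/(\chi N)$, and Eq.~(\ref{success}) gives $p(1,m)\le34m/(\chi N)$.

For the matching agent, let $\ell=\max\{1,\lfloor\min\{m,1/(4\chi),\sqrt N/2\}\rfloor\}$. If $\ell\ge2$, then $\chi\le1/8$, and each column $x$ of $P$ has an entry of size at least $1-\chi$, in some row $\pi(x)$. The map $\pi$ is a permutation, because the rows sum to one. In a round of $\ell$ games the agent performs $\ell-1$ Grover iterations, each followed by the permutation $\pi$. It then measures, and checks the result in the last game. For $\ell=1$ a round is simply a checked random guess.

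The winner follows $\pi$ throughout a round with probability at least $3/4$. So each round succeeds with probability $\Omega(\ell^2/N)$, whatever the winner at its start. Repeating it $\lfloor m/\ell\rfloor$ times proves both claims.
\end{proof}

\subsection{Announced changes}

We now return to $X=\mathcal A^M$, identified with $\mathbb Z_n^M$. At the end of period $j$, the action in position $i_j$ of the winner is redrawn uniformly. The positions are independent and uniform, so the whole sequence is renewed within $O(M\log M)$ periods on average. The agent is told $i_j$, but not the new action.

\begin{theorem}
\label{notice}
Let $M\ge3$ and $8\sqrt n\le k\le\sqrt N$.
\begin{enumerate}
\item[(a)] If $i_j$ is announced at the start of period $j$, the cost is $\Theta(\sqrt N)$. The upper bound holds even if the positions and the new actions are chosen arbitrarily.
\item[(b)] If $i_j$ is announced at the start of period $j+1$, and $k\le N^{1/2-\beta}$ for a fixed $\beta>0$, the cost is $\Theta(N/k)$, with constants depending only on $\beta$.
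\end{enumerate}
\end{theorem}

In the first case the agent uses the oracle to erase its knowledge of the endangered action before that action is lost. In the second case it is too late to do so.

\begin{proof}
Let $B_i$ be the projector on $\mathbb C^X$ which averages over position $i$. It is also the transition matrix for redrawing that position. It is translation invariant, with $\tau(B_i)=1/n$.

(a) Put $\theta=\arcsin\sqrt{n/N}$ and
\[
S_i=\frac{B_i-\dm u}{\sqrt{1/n-1/N}},\qquad \ket{s^i_x}=S_i\ket x,\qquad
\ket{a^i_x}=\sqrt n\,B_i\ket x=\sin\theta\ket u+\cos\theta\ket{s^i_x}.
\]
These unit vectors do not depend on the $i$th action of $x$.

Let $C\ge0$ be invariant with $\|C\|\le2\sqrt n\,\tau(C^2)^{1/2}$, and let $q=\lceil\pi\sqrt n\,\rceil$. Then $A=\sin(\pi/2q)\,C/\tau(C^2)^{1/2}$ satisfies $A\le I$. By Lemma \ref{filter}, $q$ games give the exact reflection about the direction of $C\ket w$. This applies to $C=B_i$. It also applies to $C=S_i+S_{i'}$, since $\|S_i\|\le\sqrt{2n}$ and $\tau(C^2)=2+2\tau(S_iS_{i'})\ge2$.

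The overlap $\langle s^i_w|s^{i'}_w\rangle=\tau(S_iS_{i'})$ is real, so the second reflection maps $\ket{s_w^i}$ to $-\ket{s_w^{i'}}$. It also fixes $\ket u$. The two reflections in succession therefore act as
\begin{equation}
\cos\alpha\ket u+\sin\alpha\ket{s^i_w}\ \longmapsto\ \cos(\alpha+2\theta)\ket u+\sin(\alpha+2\theta)\ket{s^{i'}_w}.
\end{equation}
Such an iteration takes $2q\le k$ games.

Starting from $\ket u$, the agent performs $\ell=\lfloor\pi/(4\theta)\rfloor$ iterations, as many per period as fit, always choosing $i'=i_j$ in period $j$. Its state at the end of the period does not depend on the action in position $i_j$. It thus has exactly the same form relative to $w_{j+1}$ as relative to $w_j$.

After the last iteration, the overlap with $\ket{a^{i_j}_{w_j}}$ is $\sin((2\ell+1)\theta)\ge\cos\theta$. A measurement reveals all actions outside position $i_j$ with probability at least $1-n/N\ge3/4$. In the next period an exact search over $n$ candidates finds the remaining action. The total number of games is $O(q\ell+k)=O(\sqrt N)$.

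Conversely, condition on all the positions. Each $w_j$ is still uniform, so Eq.~(\ref{success}) holds. Eq.~(\ref{step}) and the first bound of Lemma \ref{period} give $\sqrt{D_m}\le2km/\sqrt N$. Hence the cost is $\Omega(\sqrt N)$.

(b) The restarting strategy gives the upper bound. For the lower bound, condition on all the positions, and define $F_j$, $Z_j$ and $D_j$ as before. Eqs.~(\ref{success}) and (\ref{increment}) still hold. Eq.~(\ref{balance}) holds with $\cE(F_l)$ replaced by $\cN_{I-B_{i_l}}(F_l)$.

The announcements are late, so $F_l$ depends only on $i_1,\dots,i_{l-1}$. Averaging over $i_l$ therefore turns this term into $\cN_{I-Q}(F_l)$, where now $Q=M^{-1}\sum_iB_i$. This matrix is invariant. The rest of the proof of Lemma \ref{lower} applies to the quantities averaged over the positions, with $g$, $\Gamma$ and $\Phi$ defined from $\sqrt Q$ in place of $|P|$. The success probability is thus at most $66\Phi$.

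The eigenvalues of $Q$ are $1-r/M$, with multiplicity $\binom Mr(n-1)^r$. For $r\ge1$ the corresponding value of $g$ is at most $2M/r$. Choose $0<\eta\le1/2$ with $H_2(\eta)+\eta\le\beta$, where $H_2$ is the binary entropy. At most $2^{H_2(\eta)M}n^{\eta M}\le N^\beta$ eigenvalues have $r\le\eta M$. Therefore
\[
\Gamma\le\frac{k^2m}N+2Mk^2N^{\beta-1}+\frac2\eta\le\frac{k^2m}N+2N^{-\beta}\log_2N+\frac2\eta .
\]
The last two terms are bounded in terms of $\beta$. So $66\Phi\ge2/3$ forces $k^2m=\Omega(N)$.
\end{proof}

\section{Application: lattices and mazes}
\label{application}

We first state the connection with recurrence.

\begin{corollary}
Fix $k\ge2$. For a family of symmetric homogeneous chains with $N\to\infty$, the cost is $o(N)$ if and only if the expected number of visits to the starting point in the first $N$ periods tends to infinity.
\end{corollary}

\begin{proof}
Let $R_m=\sum_{j<m}\tau(|P|^j)$. The terms are non-increasing, so $R_m$ is within a factor two of the expected number of visits, $\sum_{j<m}\tau(P^j)$. Also $R_m\le\Gamma(k,m)\le k^2R_m$. For $N\ge k^2$ we have $1\le\Phi(k,m_*)\le4$, and hence $N/m_*=\Theta(R_{m_*})$. Finally, $m_*\le N$ gives $R_{m_*}\le R_N\le(N/m_*)R_{m_*}$. Thus $N/m_*$ diverges exactly when $R_N$ does.
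\end{proof}

Say that a family of homogeneous chains has \emph{spectral dimension} $d>0$ if $1-\sigma(y)=\Theta(y^{2/d})$ for $1/N<y\le1$.

\begin{corollary}
\label{dimension}
Consider a family of spectral dimension $d$, and let $2\le k\le\sqrt N$. If $k\ge N^{d/(2d+8)}$, then $T(k)=\Theta(\sqrt N)$. Otherwise
\begin{equation}
T(k)=\begin{cases}
\Theta\big(k\,(N/k^4)^{2/(4-d)}\big),& d<2,\\[2pt]
\Theta\big(N/(k^3\log(2N/k^6))\big),& d=2,\\[2pt]
\Theta\big(N/k^{1+4/d}\big),& d>2.
\end{cases}
\end{equation}
The constants may depend on the family.
\end{corollary}

\begin{proof}
We have $g_m(\sigma)=\Theta(\min\{m,1/(1-\sigma)\})$. Only $m\le m_*\le2N/k^2$ is relevant, and for such $m$ the interval $y\le1/N$ contributes at most $2$ to $\Gamma\ge1$. Hence
\[
\Gamma=\Theta\Big(k^2\int_0^{1/k^2}\min\{m,y^{-2/d}\}\,dy\Big).
\]
For $m\le k^{4/d}$ this is $\Theta(m)$. For larger $m$ it is $\Theta(k^2m^{1-d/2})$ if $d<2$, $\Theta(k^2\log(2m/k^2))$ if $d=2$, and $\Theta(k^{4/d})$ if $d>2$. Solving $k^2m\Gamma=\Theta(N)$ and applying Theorem \ref{main} gives the claim.
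\end{proof}

\noindent\textbf{Example 1.} Identify $X$ with $\mathbb Z_L^d$, for a fixed integer $d$, and let the winner perform the lazy simple random walk. The eigenvalues are $\frac12+\frac1{2d}\sum_i\cos(2\pi\nu_i/L)$, with integers $-L/2<\nu_i\le L/2$. Their distance from $1$ is $\Theta(|\nu|^2/L^2)$, so the spectral dimension is $d$. For fixed $k\ge2$ the cost is $\Theta(N^{2/3})$, $\Theta(N/\log N)$ and $\Theta(N)$, for $d=1$, $d=2$ and $d\ge3$ respectively. For $k=1$ it is $\Theta(N)$ by Theorem \ref{single}.

On the ring, the full quadratic speed-up is reached at $k=N^{1/10}$, although the walk then takes about $N^{2/5}$ steps during the search. The regular schedule is essential here. Suppose that a step instead occurs after each game independently with probability $1/k$. This is a homogeneous chain with one game per period and $\chi=\Theta(1/k)$, so the cost is $\Theta(N/k)$. At the same average rate of change, the cost rises from $N^{1/2}$ to $N^{9/10}$.

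Locating the winner also suffices for learning in this example, provided $k\ge2d+1$. From then on the agent can try all $2d+1$ possible successors classically, and is rewarded in every period. On the ring with $k=3$, a quantum agent reaches this behavior with probability $2/3$ within $O(N^{2/3})$ games. By that time a classical agent has seen a reward with probability only $O(N^{-1/3})$.

\medskip
\noindent\textbf{Example 2.} Consider a maze whose final part is rebuilt more often than its beginning. Fix $n\ge2$ and $\lambda>1$. At each change the last $h$ actions of the winner are redrawn uniformly, where $h\in\{1,\dots,M\}$ and $\Pr[h\ge i]=\lambda^{1-i}$. This is a random walk on $\mathbb Z_n^M$.

Take a function which is independent of the last $i-1$ actions, and has mean zero over the $i$th action from the end. It is an eigenvector with eigenvalue $1-\lambda^{1-i}$. Counting dimensions gives $1-\sigma(y)=\lambda^{1-i}$ for $n^{-i}<y\le n^{1-i}$, so $d=2\log n/\log\lambda$. For fixed $k\ge2$ there is a polynomial speed-up exactly when $\lambda>n$. The exponent $2/(4-d)$ of the cost then takes every value in $(1/2,1)$ as $\lambda$ varies, while the winner changes with probability at least $1/2$ in each period.

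\section{Discussion}
\label{discussion}

We have determined how far the exploration speed-up of \cite{DTB15} extends to slowly evolving oracles, for a single winner under a known homogeneous drift. Environments which change equally often can allow the full quadratic speed-up, none at all, or any exponent in between. What decides is how the winner moves, whether the agent has two games between changes, and whether it is told beforehand what will change.

The results count games only. We have not bounded the number of gates needed to implement $W$ and $U$ for a general chain. Normality was not used in Lemmas \ref{period} and \ref{lower}, so that bound holds for every chain with a transitive symmetry group, but we do not claim that it is tight there. It remains open to characterize the cost for chains without symmetry, for several winners, and for a drift which is unknown or which responds to the agent.

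\appendix
\section{Proofs of Lemmas}

\begin{proof}[Proof of Lemma \ref{filter}]
Let $B=\sqrt{I-A^2}$, and define the isometry $J\ket v=A\ket v\otimes\ket1+B\ket v\otimes\ket0$. The agent applies $J$, and then $(2JJ^\dagger-I)O_w$ a total of $q$ times. It measures whether the state lies in the range of $J$. If so, it undoes $J$ and continues. If not, it stops, and measures the first register to obtain its guess.

Since $J^\dagger\ket{w,1}=A\ket w$, we can write
\[
\ket{w,1}=\sin\varphi\,J\ket{a_w}+\cos\varphi\ket{e_w},
\]
with a unit vector $\ket{e_w}$ orthogonal to the range of $J$. On the plane spanned by $J\ket{a_w}$ and $\ket{e_w}$, the operator $(2JJ^\dagger-I)O_w$ is a rotation by $2\varphi$. It fixes $J\ket v$ whenever $\ket v\perp\ket{a_w}$. This gives the Kraus operator and the stopping probability.

Upon stopping, which requires $\varphi<\pi/2$, the state is $\ket{e_w}$. We have
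\[
\cos\varphi\ket{e_w}=B^2\ket w\otimes\ket1-BA\ket w\otimes\ket0 .
\]
The diagonal entries of $B^2$ and $BA$ are $\cos^2\varphi$ and $\tau(AB)$, which yields Eq.~(\ref{guess}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{analysis}]
\emph{Parameters.} From $k/3\le q\le k/2$ we get $4/k^2\le\rho\le23/k^2$. Since $k^2/N\le\Phi\le1/32$, we have $\rho N\ge128$, so $W$ and $\theta$ are well defined.

Put $\kappa_l=\tau(S^2|P|^l)$. Then $1=\kappa_0\ge\kappa_1\ge\dots\ge0$ and $G=\sum_{l<m}\kappa_l$. By the choice of $W$, the number $G$ is the mean of the non-increasing function $g_m(\sigma(y))$ over $[1/N,\rho]$. Hence $G\le\Gamma$. Also,
\[
\rho G\ge\int_0^\rho g_m(\sigma(y))\,dy-\frac mN\ge\frac{\Gamma-k^2m/N}{k^2}\ge\frac\Gamma{2k^2},
\]
so $G\ge\Gamma/46$. Let $\omega=\sin2\theta$. Since $2\sin^2\theta\le\omega^2\le4\sin^2\theta$, we obtain
\begin{equation}
\Phi/529\le mG\omega^2\le\Phi\le1/32.
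\label{param}
\end{equation}

\emph{Validity and accuracy of Step 2.} Let $\varphi=\pi/2q$. Then
\begin{equation}
\rho-\sin^2\varphi'=\sin(\varphi-\varphi')\sin(\varphi+\varphi')\ge\sin^2(\varphi-\varphi')\ge\frac\gamma{4q^2}\ge\frac1{16k^2\Gamma}\ge\frac2N .
\label{margin}
\end{equation}
The second inequality uses $\sqrt\gamma=\sin(2q(\varphi-\varphi'))\le2q\sin(\varphi-\varphi')$. In particular $\sin^2\varphi'\le\rho'$, so the matrix $A=\sin\varphi'\,S$ satisfies $A\le I$.

If $q\ge2$, the guess is correct with probability at least $\cos^2\varphi'\ge1/2$. If $q=1$, then $W=I-\dm u$, and $\tau(A\sqrt{I-A^2})^2=\sin^2\varphi'\,(\cos^2\varphi'-1/N)$. Eq.~(\ref{guess}) becomes $1-\tan^2\varphi'/N$. By Eq.~(\ref{margin}), $\cos^2\varphi'$ is at least $2/N$ and at least $\gamma/4$. The error probability is therefore at most $\min\{1/2,64G/N\}$. Finally, $G^2\le m\Gamma\le N$, which gives the stated accuracy.

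\emph{The average state.} Let $v_j$ be the unnormalized state at the start of period $j$, on the branch where the agent has not stopped. We claim that
\begin{equation}
\E[v_j\mid w_j=x]=\alpha_j\ket u+\sum_{i<j}c_i\,S|P|^{j-i}\ket x
\label{mean}
\end{equation}
for real numbers $\alpha_j$ and $c_i$ independent of $x$. This holds for $j=1$ with $\alpha_1=1$. If it holds for $j$, then by invariance the component along $\ket{s_x}$ is
\[
b_j=\sum_{i<j}c_i\kappa_{j-i}.
\]
Given $w_j=x$, Steps 1 and 2 are fixed linear maps, which act only on the plane of $\ket u$ and $\ket{s_x}$. Step 1 takes the coordinates $(\alpha_j,b_j)$ to $(\alpha_{j+1},-\beta_j)$, where
\begin{equation}
\alpha_{j+1}=\alpha_j\cos2\theta-\omega b_j,\qquad \beta_j=\omega\alpha_j+b_j\cos2\theta .
\label{recursion}
\end{equation}
Step 2 turns $-\beta_j$ into $\sqrt{1-\gamma}\,\beta_j$. The net effect is to replace $\alpha_j$ by $\alpha_{j+1}$, and to add $c_jS\ket x$ with
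\[
c_j=\sqrt{1-\gamma}\,\beta_j-b_j .
\]

Step 3 and the change of winner leave the term $\alpha_{j+1}\ket u$ alone. They map each matrix $S|P|^l$ to $US|P|^lP^T=S|P|^{l+1}$, because these matrices commute. This proves Eq.~(\ref{mean}). By Lemma \ref{filter} and Jensen's inequality, the probability of stopping in period $j$ is at least $\gamma\beta_j^2$.

\emph{Growth of the amplitude.} We show by induction that $15/16\le\alpha_j\le1$ and $\omega/2\le c_j\le\omega$ for $j\le m$. Suppose this holds for all earlier indices. Then $0\le b_i\le\omega G$ for $i\le j$. By Eq.~(\ref{recursion}), and since $1-\cos2\theta\le\omega^2$, each earlier period decreased $\alpha$ by an amount between $0$ and $2\omega^2G$. Eq.~(\ref{param}) now gives the bounds on $\alpha_j$. Next,
\[
c_j=\sqrt{1-\gamma}\,\omega\alpha_j-\big(1-\sqrt{1-\gamma}\cos2\theta\big)b_j .
\]
The bracket lies between $0$ and $\gamma+\omega^2\le1/(8G)$. Hence $\omega\ge c_j\ge(15/16)^2\omega-\omega/8\ge\omega/2$, which completes the induction.

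It follows that
\[
\beta_j\ge b_j+c_j=\sum_{i\le j}c_i\kappa_{j-i}\ge\frac\omega2\sum_{l<j}\kappa_l\ge\frac{\omega G}2\cdot\frac jm .
\]
The total stopping probability is therefore at least
\[
\gamma\sum_{j\le m}\beta_j^2\ge\frac{\gamma\omega^2G^2m}{12}=\frac{mG\omega^2}{192}\ge10^{-6}\,\Phi .
\]
The agent and the chain are both covariant under the transitive group, so this probability does not depend on $w_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{period}]
Fix the period, drop its index, and write $V_x=U_kO_xU_{k-1}\cdots U_1O_xU_0$. Start from the unit vector $\psi_{j-1}^\varnothing$. Let $\xi_t^x$ be the state just before game $t$ when the oracle is $O_x$, and let $\xi_{k+1}^x$ be the final state. Define $\xi_t^\varnothing$ in the same way for the identity oracle. Thus $Z\ket x=\xi_{k+1}^x-\xi_{k+1}^\varnothing$.

As in \cite{BBBV}, we have $\|\xi_{t+1}^x-\xi_{t+1}^\varnothing\|\le\|\xi_t^x-\xi_t^\varnothing\|+2\|\Pi_x\xi_t^\varnothing\|$ and $\sum_x\|\Pi_x\xi_t^\varnothing\|^2\le1$. The triangle inequality in $\ell^2(X)$ gives
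\begin{equation}
\Big(\sum_x\|\xi_t^x-\xi_t^\varnothing\|^2\Big)^{1/2}\le2(t-1),\qquad
\Big(\sum_x\|\Pi_x\xi_t^x\|^2\Big)^{1/2}\le2t-1 .
\label{hybrid}
\end{equation}
The first inequality, with $t=k+1$, is the bound $\cN(Z)\le4k^2/N$.

For the second bound, iterate $\xi_{t+1}^x=U_t\xi_t^x-2U_t\Pi_x\xi_t^x$ to get
\[
Z=-2\sum_{t=1}^kU_k\cdots U_tK_t,\qquad K_t\ket x=\Pi_x\xi_t^x .
\]
The matrix $K_t^\dagger K_t$ is diagonal. For invariant $C\ge0$ it follows from Eq.~(\ref{hybrid}) that
\[
\cN_C(K_t)=\tau(C)\,\cN(K_t)\le\tau(C)(2t-1)^2/N .
\]
Since $\sum_{t\le k}(2t-1)=k^2$, the triangle inequality gives $\cN_C(Z)\le4k^4\tau(C)/N$.

Now let $h=g_m(\sigma(1/k^2))$, and let $C$ be the positive part of $g-hI$. This matrix is invariant, $g\le hI+C$, and $\tau(C)=(\Gamma-h)/k^2$ by Eq.~(\ref{Gamma}). Therefore
\[
\cN_g(Z)\le h\,\cN(Z)+\cN_C(Z)\le\frac{4k^2}N\big(h+k^2\tau(C)\big)=\frac{4k^2\Gamma}N . \qedhere
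\]
\end{proof}

\end{document}
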